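\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Prune}{Prune}

\title{Which Risk Measures Admit a Finite-Dimensional Belief?\\
A Dichotomy for Partially Observable\\ Risk-Sensitive Reinforcement Learning}
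\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming in a partially observable Markov decision process (POMDP) relies on a belief whose dimension does not grow with the horizon. Such a belief is known for the mean, for the entropic risk and for sums of exponential utilities. This work determines all Lipschitz law-invariant risk measures that admit one, where dimension is measured by the memory needed to act near-optimally. We attach to a risk measure an \emph{order} $d$, the largest Hankel rank of its local utilities, and prove that $\epsilon$-optimal control with $S\ge4$ hidden states requires $(1/\epsilon)^{\Theta(Sd)}$ memory states in the worst case. No smoothness, convexity or monotonicity is assumed. For risk measures that are convex in the law, the exponent lies between $((S-3)d-1)/2$ and $(Sd-1)/2$. If $d$ is finite, then planning, and learning with hindsight observation, take polynomial time for every fixed $S$. If $d$ is infinite, then four hidden states force superpolynomial memory, and eighteen force superpolynomial time under the non-uniform Exponential Time Hypothesis. A utility has finite order exactly when it is an exponential polynomial. The only Lipschitz coherent risk measure of finite order is the mean.
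\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning (RL) ranks policies by a risk measure of their total reward \cite{Fei20}. In many applications the state is also hidden, and the natural model is a POMDP. What makes a POMDP amenable to dynamic programming is the belief. For a risk-neutral agent, the posterior over the $S$ hidden states summarizes a history of any length \cite{Astrom,SS73}.

When rewards depend on the hidden state, the agent does not know how much it has earned so far. A risk-sensitive agent has to take this into account. The general theory therefore tracks the joint law of the state and the accumulated reward \cite{BR17}, whose dimension grows with the horizon. The entropic risk is the classical exception, since an $S$-dimensional \emph{risk belief} suffices \cite{JBE}.

Zhang, Chen and Huang \cite{ZCH} paired this risk belief with $S$-dimensional \emph{beta vectors} and obtained the first regret bound for partially observable risk-sensitive RL with hindsight observation. They also formulate this structure for general utilities, and they ask about risk measures that are not utilities. To our knowledge, all existing results in this direction give sufficient conditions only. The underlying question is open:

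\begin{center}
\textbf{For which risk measures can the history of a POMDP be compressed into a belief of bounded dimension, and how large must that dimension be?}
\end{center}

There are two obstacles. First, a converse must exclude every summary of the history, including nonlinear summaries that are tailored to one model and only need to support good actions. Second, a general risk measure has no Bellman equation. It may be neither smooth nor convex, so a policy that satisfies the first-order optimality condition need not be good.

In this work we answer the question for every Lipschitz law-invariant risk measure. The answer is governed by one number, the order $d$. In terms of memory, a risk-sensitive POMDP with $S$ hidden states behaves like a risk-neutral POMDP with about $Sd$ hidden states.

Our contributions are the following.
\begin{itemize}
\item \emph{Dichotomy.} We prove that the belief dimension is finite if and only if $d$ is finite, and that it is then $\Theta(Sd)$. For risk measures that are convex in the law, we determine it up to three hidden states (Theorem~\ref{thm:dim}).
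\item \emph{Algorithm.} For finite $d$ and fixed $S$, we give a fully polynomial approximation scheme for the global optimum, and a polynomial-time learner under hindsight observation. For infinite $d$, neither exists under the non-uniform Exponential Time Hypothesis (Theorem~\ref{thm:time} and Corollary~\ref{cor:learn}).
\item \emph{Classification.} We identify the smooth, the convex and the coherent risk measures of finite order (Theorem~\ref{thm:class}).
\item \emph{Techniques.} For the upper bounds, we regularize the return law and the policy at the same time, which reduces an arbitrary risk measure to a single expected utility. For the lower bounds, we use the hidden accumulated reward as extra storage, whose capacity is a Hankel rank.
\end{itemize}

\section{Related Work}

\textbf{Risk-sensitive RL.} Regret and sample complexity under the entropic risk are studied in \cite{Fei20,EV26}. In a fully observed model, one extra coordinate holding the accumulated reward handles any utility \cite{BR14}, so the dichotomy of this paper does not arise. The closest structural results concern statistics of the return that are closed under the Bellman update in a fully observed model \cite{Rowland,MGV}. Polynomial and exponential moments appear there as well. Those results constrain a particular form of recursion, whereas ours apply to all controllers and all algorithms.

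\textbf{POMDP.} Planning is PSPACE-hard when $S$ is part of the input \cite{PT87}. The alpha vectors of \cite{SS73} and the incremental pruning of \cite{CLZ} are the basis of our backward pass. Hindsight observation was introduced in \cite{Lee23}.

\textbf{Risk-sensitive POMDP.} The entropic risk belief comes from \cite{JBE}, and general utilities are treated in \cite{BR17}. Afsardeir et al.\ \cite{AKLO} extend the finite-dimensional belief to sums of exponentials, which is a special case of the positive side of our dichotomy. Recent work on CVaR gives guarantees for online policy evaluation \cite{PI26}. The algorithm of \cite{ZCH} enumerates all histories and so takes time exponential in the horizon.

\textbf{Tools.} Local utilities are due to Machina \cite{Machina}. We use their proximal version from nonsmooth analysis \cite{CLSW}. We also use causal entropy regularization \cite{Ziebart}, approximation of convex sets by polytopes \cite{BI}, the functional equation of Levi-Civita \cite{LC}, and the exploration scheme of Kearns and Singh \cite{KS}.

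\paragraph{Notations} We write $[n]=\{1,\dots,n\}$ and $\G_n=\{0,1/n,\dots,1\}$. The set of probability laws on $\G_n$ is $\Delta_n$, and $\|\cdot\|$ is the Euclidean norm. For a function $u$ and a signed measure $Q$, we write $\ip uQ=\int u\,dQ$. The symbols $W_1$, $\Ent$ and $*$ denote the Wasserstein distance, Shannon entropy and convolution. On $[0,1]$, $W_1$ is at most the total variation distance. Asymptotic notation is $\cO(\cdot)$, and $O$ is the number of observations.

\section{Problem Formulation}

\paragraph{The POMDP Model} We use the tabular episodic model of \cite{ZCH}. A POMDP $\cP$ has $S$ hidden states, $A$ actions, $O$ observations and horizon $H$. The first state $S_1$ has law $\mu_1$. At step $h$ the agent chooses $A_h$, possibly at random, from the history $F_h=(A_1,O_2,\dots,A_{h-1},O_h)$. The reward $r_h(S_h,A_h)\in[0,1]$ accrues, and it is not part of the history. Then $S_{h+1}\sim\mathbb T_{h,A_h}(\cdot|S_h)$ and $O_{h+1}\sim\mathbb O_{h+1}(\cdot|S_{h+1})$.

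We choose units so that the return $R=\sum_hr_h(S_h,A_h)$ is at most $1$ under every policy. Its law under a policy $\pi$ is $Q^\pi$.

\paragraph{Risk Measures} A \emph{risk measure} is a non-constant real function $\rho$ of probability laws on $[0,1]$ that is Lipschitz for $W_1$. After rescaling,
\[
|\rho(P)-\rho(Q)|\le W_1(P,Q).
\]
Let $J^\star=\max_\pi\rho(Q^\pi)$. A policy is \emph{$\epsilon$-optimal} if $\rho(Q^\pi)\ge J^\star-\epsilon$. Throughout, $0<\epsilon\le1/2$.

We call $\rho$ \emph{convex in the law} if it is convex under mixtures of laws. Every maximum of expected utilities has this property. Examples are CVaR, the other optimized certainty equivalents and the mean--variance criterion.

\paragraph{The Belief Dimension} A single real number can encode any history, so dimension is meaningful only at finite precision. We therefore measure it by memory. A \emph{controller with $M$ nodes} keeps a node $m_h\in[M]$. It draws $A_h$ from a law depending on $(h,m_h)$, and $m_{h+1}$ from a law depending on $(h,m_h,A_h,O_{h+1})$. The first node may be random. All these laws may depend arbitrarily on the model.

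\begin{definition}(Belief dimension)
Let $M_\rho(S,H,\epsilon)$ be the least $M$ such that every POMDP with $S$ hidden states and horizon $H$, and any $A$ and $O$, has an $\epsilon$-optimal controller with $M$ nodes. Define
\[
\dim_\rho(S)=\sup_H\ \limsup_{\epsilon\to0}\ \frac{2\ln M_\rho(S,H,\epsilon)}{\ln(1/\epsilon)}.
\]
\end{definition}

The factor $2$ matches the risk-neutral case, where the belief has dimension $S-1$ and $\cO(\epsilon^{-(S-1)/2})$ alpha vectors suffice. Any recursively updated belief in a bounded subset of $\R^D$ that can be rounded at a polynomial cost in accuracy gives a controller with $(1/\epsilon)^{\cO(D)}$ nodes. Hence $\dim_\rho(S)=\infty$ excludes all such beliefs, linear or not.

\paragraph{Learning with Hindsight Observation} In the learning problem the rewards are known and $\mu_1,\mathbb T,\mathbb O$ are unknown. The hidden states of each training episode are revealed when it ends. The learner must output an $\epsilon$-optimal policy with probability at least $1-\delta$.

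\section{Local Utilities and the Bellman Equations}

We first define the invariant that governs the problem.

\begin{definition}(Local utility)
Let $P\in\Delta_n$ have full support. A function $u:\G_n\to\R$ is a \emph{local utility} of $\rho$ at $P$ if, for some $C>0$,
\begin{equation}\label{eq:local}
\rho(Q)\le\rho(P)+\ip u{Q-P}+C\|Q-P\|^2\qquad\text{for all }Q\in\Delta_n.
\end{equation}
\end{definition}

\begin{definition}(Rank and order)
Let $u$ be a function on $\G_n$ or on $[0,1]$. Then $\rank(u)$ is the supremum of the ranks of the matrices
\begin{equation}\label{eq:hankel}
\big[u(x_i+y_j)-u(x_i)\big]_{i,j},
\end{equation}
over finite families of points of the domain with $x_i+y_j\le1$ for all $i,j$. The \emph{order} $d(\rho)$ is the supremum of the ranks of all local utilities of $\rho$, over all $n$.
\end{definition}

The index $i$ stands for reward already earned and $j$ for reward still to come. For $u(x)=e^{\gamma x}$ the entries are $e^{\gamma x_i}(e^{\gamma y_j}-1)$, so the rank is one.

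\paragraph{Regularized Bellman Equations} Suppose that all rewards lie in $\G_n$. For $u:\G_n\to\R$ and $\tau\ge0$, define
\[
J_{u,\tau}(\pi)=\ip u{Q^\pi}+\tau\mathcal E(\pi),\qquad
\mathcal E(\pi)=\E^\pi\sum_{h=1}^H\Ent(\pi_h(\cdot|F_h))\in[0,H\ln A].
\]
Let $\bar y_h(s)$ be the largest total reward that can be collected from state $s$ at step $h$ onward. Put $\mathcal X_h=\{(s,x):x\in\G_n,\ x+\bar y_h(s)\le1\}$.

\begin{definition}(Beta vector)
For a policy $\pi$ that starts at step $h$, and for $(s,x)\in\mathcal X_h$,
\[
\beta^\pi_h(s,x)=\E^\pi\Big[u\Big(x+\sum_{t\ge h}r_t(S_t,A_t)\Big)+\tau\sum_{t\ge h}\Ent(\pi_t)\ \Big|\ S_h=s\Big].
\]
\end{definition}

Then $\beta_{H+1}(s,x)=u(x)$ and $J_{u,\tau}(\pi)=\sum_s\mu_1(s)\beta_1^\pi(s,0)$. Suppose that $\pi$ draws its first action from $p$, and that its continuation after $(a,o)$ has beta vector $\beta^{a,o}$. Then
\begin{equation}\label{eq:bellman}
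\beta_h^\pi=\tau\Ent(p)+\sum_ap_a\sum_o\mathsf U_{h,a,o}\,\beta^{a,o},
\end{equation}
where
\[
(\mathsf U_{h,a,o}\,\beta)(s,x)=\sum_{s'}\mathbb T_{h,a}(s'|s)\,\mathbb O_{h+1}(o|s')\,\beta\big(s',x+r_h(s,a)\big).
\]
Only points of $\mathcal X_{h+1}$ receive positive weight. For fixed $p$, the right side of \eqref{eq:bellman} is affine in the family $(\beta^{a,o})$ and nonexpansive in the sup norm.

\section{Algorithm Design}

Algorithm~\ref{alg}, Local-Utility Beta Iteration (LUBI), searches over utilities of low rank. For each one it solves the regularized problem approximately. The risk measure is used only in the last line.

\begin{algorithm}[h]
\caption{Local-Utility Beta Iteration (LUBI)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} model $\cP$, accuracy $\epsilon$, order $d$, a routine that evaluates $\rho$ to within $\epsilon$
\STATE $n\gets\lceil H/\epsilon\rceil+d$,\quad $\tau\gets\epsilon/(HA)$,\quad $\xi\gets\tau\epsilon^2/(HAO)$
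\STATE Round all rewards down to $\G_n$
\FOR{each $\tilde u$ in the net $\mathcal N$}
  \STATE $\mathcal B_{H+1}\gets\{(s,x)\mapsto\tilde u(x)\}$
  \FOR{$h=H,\dots,1$ and, for each $h$, $a=1,\dots,A$}
    \STATE $\mathcal C\gets\{0\}$
    \STATE For each $o$ in turn, $\mathcal C\gets\Prune\{c+\mathsf U_{h,a,o}\beta:\ c\in\mathcal C,\ \beta\in\mathcal B_{h+1}\}$
    \STATE If $a=1$, then $\mathcal B_h\gets\mathcal C$. Otherwise\\
    \quad$\mathcal B_h\gets\Prune\{(1-p)\beta+pc+\tau\Ent(p,1-p):\ \beta\in\mathcal B_h,\ c\in\mathcal C,\ p\in\G_{\lceil\xi^{-2}\rceil}\}$
  \ENDFOR
  \STATE Choose $\beta\in\mathcal B_1$ maximizing $\sum_s\mu_1(s)\beta(s,0)$ and compute the return law of its controller
\ENDFOR
\STATE \textbf{Output} the controller whose return law has the largest value of $\rho$
\end{algorithmic}
\end{algorithm}

The net $\mathcal N$ contains a function within $\xi/4$ of each $1$-Lipschitz $u$ on $\G_n$ with $u(0)=0$ and $\rank(u)\le d$. It is constructed in Section~\ref{sec:alg}. The operation $\Prune$ greedily keeps a maximal $\xi$-separated subset in the sup norm. If it keeps more than $(1+8/\xi)^{S(d+2)}$ vectors, the current $\tilde u$ is abandoned. Each vector stores the choices that produced it. An element of $\mathcal B_h$ is thus a node of a controller, with an action law and one successor for each $(a,o)$.

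\section{Main Results}

In this section $\rho$ is a risk measure of order $d\in\{1,2,\dots,\infty\}$. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\begin{theorem}(Belief dimension)\label{thm:dim}
For every $S\ge4$,
\[
(S-3)d-1\ \le\ \dim_\rho(S)\ \le\ 3S(d+1).
\]
If $\rho$ is convex in the law, then
\[
(S-3)d-1\ \le\ \dim_\rho(S)\ \le\ Sd-1.
\]
In particular, $\dim_\rho(S)$ is finite if and only if $d$ is finite. The lower bound uses models with $\cO(1/\epsilon)$ actions and observations.
\end{theorem}

The same invariant governs computation. The \emph{non-uniform Exponential Time Hypothesis} (ETH) states that, for some $\delta_0>0$, 3-SAT on $N$ variables has no circuits of size $\cO(2^{\delta_0N})$. We write $|\cP|$ for the bit size of a model.

\begin{theorem}(Computational complexity)\label{thm:time}
\begin{enumerate}
\item[(a)] If $d<\infty$, then LUBI outputs an $\cO(\epsilon)$-optimal controller. It uses $(dHAO/\epsilon)^{\cO(Sd)}\,\mathrm{poly}(|\cP|)$ operations and evaluations of $\rho$.
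\item[(b)] Assume the non-uniform ETH. There is a universal $c_0>0$ such that, if
\[
0\le C_0<c_0\lfloor S/18\rfloor(d-3),
\]
no algorithm with running time $\cO((|\cP|/\epsilon)^{C_0})$ approximates $J^\star$ to within $\epsilon$ on all models with $S\ge18$ hidden states. The same holds for computing and executing an $\epsilon$-optimal policy. For $d=\infty$ this excludes every exponent $C_0$, already at $S=18$.
\end{enumerate}
\end{theorem}

\begin{corollary}(Learning with hindsight observation)\label{cor:learn}
For every risk measure, $\tilde{\cO}(H^3S^2AO/\epsilon^3)$ episodes suffice to learn an $\epsilon$-optimal policy. Suppose also that $\rho$ can be evaluated in polynomial time, and fix $S\ge18$. Under the non-uniform ETH, learning is possible in polynomial time if and only if $d<\infty$.
\end{corollary}

It remains to say which risk measures have finite order. Call $u$ an \emph{exponential polynomial of order at most $k$} if $u'$ solves a nontrivial homogeneous linear differential equation with constant coefficients and order at most $k$. Equivalently, $u'(x)=\sum_ip_i(x)e^{\lambda_ix}$ with complex $\lambda_i$ and $\sum_i(1+\deg p_i)\le k$.

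\begin{theorem}(Classification)\label{thm:class}
Let $k$ be a positive integer.
\begin{enumerate}
\item[(a)] Suppose that each law $P$ has a continuous function $u_P$ with $\frac d{dt}\rho(P+t(Q-P))|_{t=0^+}=\ip{u_P}{Q-P}$ for all $Q$, and that $P\mapsto u_P(x)$ is continuous for each $x$. Then $d(\rho)\le k$ if and only if every $u_P$ is an exponential polynomial of order at most $k$.
\item[(b)] Suppose that $\rho$ is convex in the law. Then $d(\rho)\le k$ if and only if $\rho=\max_{u\in\mathcal U}\ip u\cdot$ for a family $\mathcal U$ of exponential polynomials of order at most $k$. These can be taken $1$-Lipschitz.
\item[(c)] Suppose that, up to scaling, $\rho$ is the restriction of a law-invariant functional of bounded random variables that is concave, positively homogeneous and translation equivariant. Then either this functional is the mean, or $d(\rho)=\infty$.
\end{enumerate}
\end{theorem}

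\begin{remark}
Part (c) covers every Lipschitz coherent risk measure. The table lists some consequences. A certainty equivalent $U^{-1}\E U(R)$ with $U\in C^1$ and $U'>0$ is a bi-Lipschitz function of $\E U(R)$, so the two have the same belief dimension.
\begin{center}
\begin{tabular}{lcc}
\toprule
Objective & Order & $\dim_\rho(S)$\\
\midrule
Mean; entropic risk & $1$ & $S-\cO(1)$\\
Mean minus a positive multiple of the variance & $2$ & $2S-\cO(1)$\\
Utility equal to a sum of $k$ distinct exponentials & $k$ & $kS-\cO(k)$\\
Utility $\ln(1+x)$ or $\sqrt{1+x}$ & $\infty$ & $\infty$\\
CVaR; any Lipschitz coherent measure except the mean & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

Theorem~\ref{thm:class} and Corollary~\ref{cor:learn} are proved in the appendix.

\section{Risk Belief and Beta Vector}\label{sec:upper}

\subsection{From the Risk Measure to One Utility}

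The first lemma collects standard facts of proximal calculus. It shows that local utilities are plentiful even when $\rho$ is not smooth.

\begin{lemma}(Local utilities)\label{lem:local}
Fix $n$.
\begin{enumerate}
\item[(i)] Every local utility is $1$-Lipschitz.
\item[(ii)] Let $\mathcal K\subset\Delta_n$ be a compact set of laws with full support, and let $\lambda>0$ be small enough. If $Q\in\mathcal K$ and $P$ maximizes $\rho(P)-\|P-Q\|^2/(2\lambda)$ over $\Delta_n$, then $\|P-Q\|^2\le2\lambda$ and $(P-Q)/\lambda$ is a local utility at $P$.
\item[(iii)] For $P_0,P_1\in\Delta_n$, we have $\rho(P_1)-\rho(P_0)\le\sup_u\ip u{P_1-P_0}$, where $u$ ranges over the local utilities on $\G_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:local} to $Q=P+t(\delta_x-\delta_{x'})$ and let $t\downarrow0$. This gives $-|x-x'|\le u(x)-u(x')$.

(ii) Values of $\rho$ differ by at most $1$. Comparing $P$ with $Q$ gives $\|P-Q\|^2\le2\lambda$, so $P$ has full support for small $\lambda$. Comparing $P$ with any $P'$ and expanding the square gives
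\[
\rho(P')\le\rho(P)+\ip{(P-Q)/\lambda}{P'-P}+\|P'-P\|^2/(2\lambda).
\]

(iii) By (i), both sides are continuous in $P_0,P_1$, so we may assume full support. Put $e=P_1-P_0$. For $Q=P_0+te$, let $\phi(t)$ be the maximum in (ii) and $u_t$ the resulting local utility. Using the maximizer for $t$ as a candidate for $t-1/j$ gives
\[
\phi(t)-\phi(t-1/j)\le\ip{u_t}e/j+\|e\|^2/(2\lambda j^2).
\]
Sum over $t=1/j,\dots,1$. Let $j\to\infty$ and then $\lambda\to0$, so that $\phi(t)\to\rho(P_0+te)$.
\end{proof}

By (ii), the laws that have a local utility are dense in $\Delta_n$. By (iii), a non-constant $\rho$ has a non-constant local utility, so $d\ge1$.

Matching the optimal expected local utility does not by itself give a good value of $\rho$, because policies with very different return laws may be tied. The entropy term breaks these ties in a quantitative way.

\begin{lemma}(Linearization)\label{lem:lin}
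Let all rewards lie in $\G_n$, and let $\tau>0$. There is a $1$-Lipschitz function $u$ with $u(0)=0$ and $\rank(u)\le d$ such that every policy $\pi$ satisfies
\[
\rho(Q^\pi)\ \ge\ J^\star-3\epsilon-\tau H\ln A-\sqrt{\frac{\max_{\pi'}J_{u,\tau}(\pi')-J_{u,\tau}(\pi)}{2\tau}}.
\]
\end{lemma}

\begin{proof}
Put $\tilde Q^\pi=(1-\epsilon)Q^\pi+\epsilon\,\mathrm{Unif}(\G_n)$. Let $(\bar P,\bar\pi)$ maximize the continuous function
\[
\Phi(P,\pi)=\rho(P)-\frac{\|P-\tilde Q^\pi\|^2}{2\lambda}+\tau\mathcal E(\pi)
\]
over the compact set of all $P\in\Delta_n$ and all policies. Take $\lambda$ small. By Lemma~\ref{lem:local}(ii), $v=(\bar P-\tilde Q^{\bar\pi})/\lambda$ is a local utility and $W_1(\bar P,\tilde Q^{\bar\pi})\le\epsilon$. Define $u=(1-\epsilon)(v-v(0))$. It is $1$-Lipschitz and has rank at most $d$.

\emph{Step 1: $\bar\pi$ is nearly optimal for $\rho$.} If $\pi^\star$ is optimal, then
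\[
\rho(\bar P)+\tau H\ln A\ge\Phi(\bar P,\bar\pi)\ge\Phi(\tilde Q^{\pi^\star},\pi^\star)\ge J^\star-\epsilon.
\]
Since $W_1(\bar P,Q^{\bar\pi})\le2\epsilon$, we get $\rho(Q^{\bar\pi})\ge J^\star-3\epsilon-\tau H\ln A$.

\emph{Step 2: $\bar\pi$ maximizes $J_{u,\tau}$.} Given $\pi$, toss a coin and follow $\pi$ with probability $t$ and $\bar\pi$ otherwise. Let $\pi_t$ be the policy given by the conditional laws of $A_h$ given $F_h$ in this experiment. Then $Q^{\pi_t}=(1-t)Q^{\bar\pi}+tQ^\pi$. Conditioning on the coin does not increase entropy, so $\mathcal E(\pi_t)\ge(1-t)\mathcal E(\bar\pi)+t\mathcal E(\pi)$. Hence
\[
0\ge\Phi(\bar P,\pi_t)-\Phi(\bar P,\bar\pi)\ge t\big(J_{u,\tau}(\pi)-J_{u,\tau}(\bar\pi)\big)-\cO(t^2/\lambda).
\]
Divide by $t$ and let $t\downarrow0$.

\emph{Step 3: near-maximizers have nearly the same law.} On feasible histories, set
\[
\mathsf V_{H+1}(f)=\E[u(R)\mid f],\qquad
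\mathsf V_h(f,a)=\E[\mathsf V_{h+1}(F_{h+1})\mid f,a],\qquad
\mathsf V_h(f)=\tau\ln\sum_ae^{\mathsf V_h(f,a)/\tau}.
\]
These conditional expectations do not depend on the policy. Let $\pi_h^\circ(a|f)=e^{(\mathsf V_h(f,a)-\mathsf V_h(f))/\tau}$. Telescoping gives
\[
\mathsf V_1-J_{u,\tau}(\pi)=\tau\,\E^\pi\sum_h\ln\frac{\pi_h(A_h|F_h)}{\pi_h^\circ(A_h|F_h)}=\tau\,\mathrm{KL}(\mathbb P^\pi\,\Vert\,\mathbb P^{\pi^\circ}),
\]
where $\mathbb P^\pi$ is the law of the whole trajectory, hidden states included. Thus $\max J_{u,\tau}=\mathsf V_1$, and Step 2 gives $\mathbb P^{\bar\pi}=\mathbb P^{\pi^\circ}$. By Pinsker's inequality, $W_1(Q^\pi,Q^{\bar\pi})$ is at most the square root in the statement. Step 1 completes the proof.
\end{proof}

\subsection{Compress the Beta Vectors}

Let $\rank(u)\le d<\infty$. For each $s$, consider the functions $x\mapsto u(x+y)-u(x)$ on $\{x\le1-\bar y_h(s)\}$, for $y\le\bar y_h(s)$. By \eqref{eq:hankel} they span a space of dimension at most $d$. The function $\beta_h^\pi(s,\cdot)-u$ is a combination of them, plus an entropy term that does not depend on $x$. Hence all beta vectors at step $h$ lie in an affine space of dimension at most
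\begin{equation}\label{eq:D}
D=Sd\quad\text{if }\tau=0,\qquad\qquad D=S(d+1)\quad\text{if }\tau>0.
\end{equation}

Let $E_h$ be the space of functions on $\mathcal X_h$ whose section at each $s$ is a combination of the constant $1$ and the shifts $u(\cdot+y)$, $y\le\bar y_h(s)$. Then $\dim E_h\le S(d+2)$, and $\mathsf U_{h,a,o}$ maps $E_{h+1}$ into $E_h$. The \emph{risk belief} is the unnormalized posterior of the state and the accumulated reward, viewed as a linear functional on $E_h$. It is updated by the adjoint of $\mathsf U_{h,a,o}$, as in the entropic case.

\begin{fact}\label{fact:BI}
For each $D\ge1$ there is $c_D$ with the following property. Let $K$ be a compact set of diameter at most $4$ in a normed space of dimension at most $D$, and let $0<\xi\le1$. Then some $K'\subseteq K$ with $|K'|\le c_D\,\xi^{-(D-1)/2}$ has every point of $K$ within $\xi$ of $\conv K'$.
\end{fact}

For convex sets in Euclidean space this is the theorem of Bronshtein and Ivanov \cite{BI}. John's theorem gives it for other norms. For general $K$, apply it to $\conv K$ and replace each vertex by $D+1$ points of $K$, using Carath\'eodory's theorem.

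\begin{lemma}(Compression)\label{lem:compress}
Let $|u|\le1$, $\rank(u)\le d$, $\tau H\ln A\le1$ and $0<\zeta\le1$. With $D$ as in \eqref{eq:D}, some controller with at most $c_D(H/\zeta)^{(D-1)/2}$ nodes maximizes $J_{u,\tau}$ to within $\zeta$.
\end{lemma}

\begin{proof}
Start from $\mathcal B_{H+1}=\{\beta_{H+1}\}$. Let $K_h$ be the set of all right sides of \eqref{eq:bellman} with arbitrary $p$ and with every $\beta^{a,o}\in\mathcal B_{h+1}$. Its elements are beta vectors, so they have sup norm at most $2$. Choose $\mathcal B_h\subseteq K_h$ by Fact~\ref{fact:BI} with $\xi=\zeta/H$. Each element of $\mathcal B_h$ is a node with an action law and deterministic successors.

We claim that every $\beta_h^\pi$ is within $(H-h+1)\xi$ of $\conv\mathcal B_h$. By induction, replacing each $\beta^{a,o}$ by a nearest point of $\conv\mathcal B_{h+1}$ changes \eqref{eq:bellman} by at most $(H-h)\xi$. Since \eqref{eq:bellman} is affine for fixed $p$, the result lies in $\conv K_h$. It is therefore within $\xi$ of $\conv\mathcal B_h$, which proves the claim.

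Finally, $J_{u,\tau}$ is a linear function of $\beta_1$ of norm at most one. So the best node of $\mathcal B_1$ loses at most $\zeta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:dim}]
Round the rewards down to $\G_n$ with $n=\lceil H/\epsilon\rceil$. This changes each $\rho(Q^\pi)$ by at most $\epsilon$.

Suppose that $\rho$ is convex in the law, and let $Q^\star$ be an optimal return law. Theorem~\ref{thm:class}(b) and Lemma~\ref{lem:LC} give a $1$-Lipschitz $u$ of rank at most $d$ with $\rho(Q)\ge\rho(Q^\star)+\ip u{Q-Q^\star}$ for all $Q$. We may take $u(0)=0$. Lemma~\ref{lem:compress} with $\tau=0$ and $\zeta=\epsilon$ gives an $\cO(\epsilon)$-optimal controller with $\cO((H/\epsilon)^{(Sd-1)/2})$ nodes.

For general $\rho$ we first bound $A$. At each step, group the actions whose rewards are equal and whose transition matrices lie in the same cell of a grid of mesh $\epsilon/(HS)$. Keep one action per group. Any policy can be imitated with the retained actions, and a coupling shows that its return law moves by at most $\epsilon$ in total variation. So we may assume $\ln A=\cO(S^2\ln(HS/\epsilon))$.

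Take $\tau=\epsilon/(H\ln 2A)$, take $u$ from Lemma~\ref{lem:lin}, and apply Lemma~\ref{lem:compress} with $\zeta=\tau\epsilon^2$. The controller is $\cO(\epsilon)$-optimal and has
\[
\cO\Big(\big(H^2\ln(2A)/\epsilon^3\big)^{(S(d+1)-1)/2}\Big)
\]
nodes. Hence $\dim_\rho(S)\le3S(d+1)$.
\end{proof}

\subsection{Analysis of the Algorithm}\label{sec:alg}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
\emph{The net.} If $\rank(u)\le d$, then the columns $y=1/n,\dots,(d+1)/n$ of \eqref{eq:hankel} are dependent. So there is $c\ne0$ with
\begin{equation}\label{eq:rec}
\sum_{j=1}^{d+1}c_j\big[u(x+j/n)-u(x)\big]=0\qquad\text{for all }x\in\G_n,\ x\le1-(d+1)/n.
\end{equation}
Normalize the last nonzero coefficient to $c_k=1$. Take as parameters $c_1,\dots,c_{k-1}$, the first $k$ values of $u$ and its last $d+1-k$ values. By \eqref{eq:rec}, each $u(x)$ is an integer polynomial of degree at most $n+1$ in these parameters, of which there are at most $2d+1$.

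The realizable sign patterns of $N$ polynomials of degree $q\ge2$ in $\ell$ variables can be listed in time $(Nq)^{\cO(\ell)}$ times a polynomial in their bit size \cite[Chapter 13]{BPR}. For each $k$, apply this to the polynomials $u(x)-j\xi/4$, with $x\in\G_n$ and integers $|j|\le\lceil4/\xi\rceil$. A pattern realized by a function with $|u|\le1$ determines it to within $\xi/4$. This builds $\mathcal N$ in time $(n/\xi)^{\cO(d)}$.

\emph{List sizes.} Let $u$ be given by Lemma~\ref{lem:lin}, and consider the run with $\|\tilde u-u\|_\infty\le\xi/4$. Each entry of a vector in this run is an average of values of $\tilde u$, with nonnegative weights of sum at most one, plus an entropy term. So the vector is within $\xi/4$ of the one produced from $u$ by the same choices. The latter lies in $E_h$ and has norm at most $2$. By the volume bound for $\xi/2$-separated sets, a pruned list has at most $(1+8/\xi)^{S(d+2)}$ elements. This run is therefore not abandoned.

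\emph{Accuracy.} Any action law is obtained by mixing in the actions one at a time. By the chain rule, the binary entropies in the algorithm add up to the entropy of that law. Thus the operations at step $h$ reproduce \eqref{eq:bellman}, except for pruning and for rounding of $p$. Each pruning costs at most $\xi$. Each rounding of $p$ costs $\cO(\xi)$, and so does replacing a binary entropy by a nearby rational. By backward induction, the beta vector of every policy is within $\cO(HAO\xi)$ of an element of $\mathcal B_1$.

The controller chosen in this run therefore maximizes $J_{u,\tau}$ to within $\cO(\tau\epsilon^2)$. By Lemma~\ref{lem:lin} it is $\cO(\epsilon)$-optimal, and so is the output.

\emph{Running time.} All lists have size $(1/\xi)^{\cO(Sd)}$, and all numbers have polynomially many bits. The return law of a controller is computed by a forward recursion over the node, the state and the accumulated reward.
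\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

Fix a local utility $u$ at $P\in\Delta_n$, with constant $C$ in \eqref{eq:local}. We build models that are hard for the expected utility $\ip u\cdot$ and then transfer the hardness to $\rho$. In this section, constants may depend on $u,P,C$ and $S$, but not on $\epsilon$ or on the input formula.

\subsection{From the Local Utility to the Risk Measure}

\begin{lemma}(Embedding)\label{lem:embed}
Consider a POMDP with at least three states, returns in $\G_n$, and an absorbing state $\mathsf{end}$ of zero reward. Suppose that for some $Q^\circ\in\Delta_n$ and $\kappa>0$, the loss $\mathsf L(\pi)=\ip u{Q^\circ-Q^\pi}$ satisfies
\begin{equation}\label{eq:sharp}
\|Q^\pi-Q^\circ\|^2\le\kappa\,\mathsf L(\pi)\qquad\text{for all }\pi.
\end{equation}
Let $0<\eta\le\min\{\frac12\min_xP(x),\frac1{2C\kappa}\}$. Then one can prepend $n+2$ steps, with the same states, constant observations and irrelevant actions, so that a policy continuing with $\pi$ has return law $P+\eta(Q^\pi-Q^\circ)$. Its value is at most $\rho(P)-\eta\,\mathsf L(\pi)/2$.
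\end{lemma}

\begin{proof}
The measure $P'=P-\eta Q^\circ$ is positive and has mass $1-\eta$. Call two of the other states $\mathsf{wait}$ and $\mathsf{pay}$, and start in $\mathsf{wait}$. For $j=0,\dots,n$, the process moves from $\mathsf{wait}$ to $\mathsf{pay}$ at step $j+1$ with unconditional probability $P'(j/n)$. At the next step it earns $j/n$ and moves to $\mathsf{end}$. The remaining mass $\eta$ moves to the original initial law at step $n+2$.

The return law is $P'+\eta Q^\pi$. By \eqref{eq:local} and \eqref{eq:sharp}, its value is at most $\rho(P)-\eta\mathsf L(\pi)+C\kappa\eta^2\mathsf L(\pi)$.
\end{proof}

\subsection{Bound the Memory}\label{sec:memory}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dim}]
Let $k\le d$ be finite. Choose $u$ and points $x_1,\dots,x_k,y_1,\dots,y_k$ for which \eqref{eq:hankel} is invertible. Put $D=(S-3)k$. It suffices to show $\dim_\rho(S)\ge D-1$, and we may assume $D\ge2$.

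The states are $S-3$ \emph{carriers} and three states $\mathsf{pay},\mathsf{aux},\mathsf{end}$. Index the pairs of a carrier and an element of $[k]$ as $(s_\ell,i_\ell)$, $\ell\in[D]$. The block diagonal matrix
\[
G_{\ell j}=\mathbf 1\{s_\ell=s_j\}\,\big[u(x_{i_\ell}+y_{i_j})-u(x_{i_\ell})\big]
\]
is invertible. Choose a positive probability vector $\nu$ with $\sum_\ell\nu_\ell G_{\ell D}\ne0$, and let $\varsigma$ be the sign of this sum. For $\theta\in\R^D$, define
\[
z_j(\theta)=\sum_\ell\nu_\ell\theta_\ell G_{\ell j}\quad(j\le D),\qquad\qquad
a_j^\star(\theta)=\frac{z_j(\theta)}{|z_D(\theta)|}\quad(j<D).
\]
Fix $t\in(0,1)$ so that $\varsigma z_D\ge z_0>0$ on the cube $[1-t,1+t]^D$. Fix $B\ge1$ bounding all $|a_j^\star|$ on this cube. For an integer $N\ge3$, the observations are the set $\Theta$ of midpoints of $N$ equal subintervals of $[1-t,1+t]$. The actions are $N$ equally spaced points of $[-B,B]$, including the endpoints.

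\emph{Writing phase.} The process starts in $\mathsf{aux}$, and actions have no effect. It moves to $\mathsf{pay}$ at a random step $I\sim\nu$. If $I=\ell$, then at the next step it earns $x_{i_\ell}$ and moves to the carrier $s_\ell$, where it stays for the rest of this phase. The observation following step $\ell\le D$ is called $\theta_\ell$. A value $\theta_\ell\in\Theta$ has probability $\theta_\ell/N$ in state $\mathsf{pay}$ and $1/N$ in all other states. Hence
\[
\mathbb P(I=\ell,\ \theta)=\nu_\ell\theta_\ell N^{-D}.
\]
This phase has $D+1$ steps. All observations after $\theta_D$ are constant.

\emph{Reading phase.} The agent takes actions $a_1,\dots,a_{D-1}$. Fix $c>0$ with $c(2B+2B^2)\le1/D$. Given $I$, the process leaves its carrier at the $j$-th of these steps with probability $1/D$, whatever the actions. This probability is divided as follows.
\begin{itemize}
\item If the carrier is $s_j$, a part $c(B+a_j)$ goes to $\mathsf{pay}$, which then earns $y_{i_j}$.
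\item If the carrier is $s_D$, a part $c(B^2-\varsigma a_j^2/2)$ goes to $\mathsf{aux}$, which then earns $y_{i_D}$.
\item The rest goes to $\mathsf{end}$.
\end{itemize}
Dividing by $1-(j-1)/D$ gives Markov transition probabilities. After paying, $\mathsf{pay}$ and $\mathsf{aux}$ lead to $\mathsf{end}$. One last step allows the final payment. All other rewards are zero, so every return lies in $\G_n$. The horizon does not depend on $N$.

\emph{The loss is quadratic.} We change measure as in \cite{JBE,ZCH}. Let $\E'$ denote expectation when $\theta$ is uniform on $\Theta^D$ and $a$ is drawn by the policy given $\theta$. Then
\begin{equation}\label{eq:payoff}
\ip u{Q^\pi}=\mathrm{const}+c\,\E'\sum_{j<D}\Big(z_j(\theta)a_j-\tfrac12|z_D(\theta)|\,a_j^2\Big).
\end{equation}
The transition formulas make sense for all $a\in[-B,B]^{D-1}$. Let $Q^\circ$ be the return law they give for $a=a^\star(\theta)$. Completing the square,
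\[
\mathsf L(\pi)=\tfrac c2\,\E'\big[|z_D|\,\|a-a^\star\|^2\big]\ \ge\ \tfrac{cz_0}2\,\E'\|a-a^\star\|^2.
\]
Each entry of $Q^\pi$ is the $\E'$-expectation of a fixed polynomial in $(\theta,a)$. Hence $\|Q^\pi-Q^\circ\|=\cO(\E'\|a-a^\star\|)$. By Jensen's inequality, \eqref{eq:sharp} holds with $\kappa$ independent of $N$.

Apply Lemma~\ref{lem:embed}. Rounding $a^\star$ to the action grid shows that $J^\star\ge\rho(P)-\cO(1/N)$. Choose $N=\Theta(1/\epsilon)$ so that $J^\star\ge\rho(P)-\epsilon$.

\emph{Quantization.} Consider a controller with $M$ nodes, and fix all its internal randomness. Then $a$ is determined by the node at the start of the reading phase, so it takes at most $M$ values.

Let $\vartheta$ be uniform on the cube, and let $\theta$ be its rounding to $\Theta^D$. Then $\|a^\star(\theta)-a^\star(\vartheta)\|=\cO(\epsilon)$. Since $G$ is invertible, $z(\vartheta)$ is uniform on a nondegenerate parallelepiped. On that set, $z\mapsto(a^\star,z_D)$ is injective with Jacobian $|z_D|^{1-D}$, and $z_D$ is bounded. So $a^\star(\vartheta)$ has a bounded density on $\R^{D-1}$.

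It follows that, for some $c_1>0$, with probability at least $1/2$ the point $a^\star(\vartheta)$ is at distance at least $c_1M^{-1/(D-1)}$ from all $M$ values. If $M\le c_2\epsilon^{-(D-1)/2}$ for a small enough constant $c_2$, averaging over the internal randomness gives $\eta\mathsf L(\pi)/2\ge3\epsilon$. The controller then has value at most $\rho(P)-3\epsilon<J^\star-\epsilon$. Hence $\dim_\rho(S)\ge D-1$.
\end{proof}

\subsection{Bound the Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
Let $g=\lfloor S/18\rfloor$, and let $k\ge1$ be finite with $k+3\le d$. We reduce from one-in-three SAT with $m$ clauses and $N\le3m$ variables. By the sparsification lemma \cite{IPZ} and the linear-size reduction of \cite{Schaefer}, the non-uniform ETH gives $\delta_1>0$ such that this problem has no circuits of size $\cO(2^{\delta_1m})$.

\emph{Packing the clauses.} For an assignment $\chi\in\{0,1\}^N$, the \emph{residual} of a clause is its number of true literals minus one. It is affine in $\chi$ and lies in $\{-1,0,1,2\}$. Split the clauses into $gk$ groups of size at most $b=\lceil m/(gk)\rceil$. For $(e,j)\in[g]\times[k]$, let $Z_{ej}(\chi)$ be the sum of the residuals of group $(e,j)$ with weights $1,4,4^2,\dots$. Considering the first nonzero residual modulo $4$ shows that $\chi$ is a solution if and only if all the integers $Z_{ej}(\chi)$ vanish. We can write
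\[
Z_{ej}(\chi)=\sum_{i=1}^NZ_{eji}(\chi_i),\qquad|Z_{eji}|\le4^{b+1}.
\]

\emph{Dual measures.} Choose $u$ and $k+3$ points $x_i$ and $y_j$ for which \eqref{eq:hankel} is invertible. Let $p_0$ be uniform on the $x_i$, and let $q_0$ be uniform on $0$ and the $y_j$. Consider the bilinear form $\mathsf B(p,q)=\ip u{p*q}$. Here $p$ ranges over signed measures on the support of $p_0$, and $q$ over signed measures of mass zero on the support of $q_0$. This form has rank $k+3$.

Impose the three linear conditions that $p$ has mass zero, $\ip u{p*q_0}=0$ and $\ip u{p_0*q}=0$. The rank remains at least $k$. So there are $p_1,\dots,p_k$ and $q_1,\dots,q_k$ satisfying these conditions, with $\mathsf B(p_j,q_{j'})=\mathbf 1\{j=j'\}$. Put $\omega=c4^{-b}$. For a small constant $c>0$, all of
\[
p^{e,i,\chi_i}=p_0+\omega\sum_jZ_{eji}(\chi_i)\,p_j,\qquad
q^{e,i,\chi_i}=q_0-\omega\sum_jZ_{eji}(\chi_i)\,q_j
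\]
are probability laws, bounded below by $p_0/2$ and $q_0/2$ respectively.

\emph{The model.} There are two actions and one observation. A state consists of an index $e\in[g]$, a bit, and two flags in $\{\mathsf{wait},\mathsf{pay},\mathsf{end}\}$. This makes $18g\le S$ states. The index is drawn uniformly at the start and never changes. Both flags start at $\mathsf{wait}$, and states with both flags at $\mathsf{end}$ are absorbing.

There are $N$ rounds. The first action of round $i$ is $\chi_i$, and it is stored in the bit. The round then has one step for each support point, and a final step. At the step for $x$, the first flag moves from $\mathsf{wait}$ to $\mathsf{pay}$ with unconditional probability $p^{e,i,\chi_i}(x)/N$. At the next step it earns $x$ and moves to $\mathsf{end}$. The second flag does the same independently, using $q^{e,i,\chi_i}$, and the two payments are added. A flag is still waiting at the start of round $i$ with probability $1-(i-1)/N$, whatever the earlier bits. So these rules define Markov transitions.

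Put $z_{ej}=\omega Z_{ej}(\chi)/N$. Given $\chi$ and $e$, the return law is
\[
\Big(p_0+\sum_jz_{ej}p_j\Big)*\Big(q_0-\sum_jz_{ej}q_j\Big).
\]
A policy amounts to a law of $\chi$. With $Q^\circ=p_0*q_0$, the choice of the dual measures gives
\[
\mathsf L(\pi)=\E^\pi\|z\|^2/g.
\]
Since $|z_{ej}|\le4c$, we also have $\|Q^\pi-Q^\circ\|=\cO(\E^\pi\|z\|)$. So \eqref{eq:sharp} holds with $\kappa$ independent of the formula.

\emph{The gap.} Apply Lemma~\ref{lem:embed}, and put $\Gamma=\eta\omega^2/(2gN^2)$. A solution has return law exactly $P$, and so has value $\rho(P)$. Every policy has value at most
\[
\rho(P)-\Gamma\cdot\mathbb P^\pi(\chi\text{ is not a solution}).
\]
Take $\epsilon=\Gamma/10$, so that $1/\epsilon=\cO(m^2\,16^{m/(gk)})$.

We may choose $c$ and $\eta$ rational. Replace $P-\eta Q^\circ$, the $p_j$ and the $q_j$ by rational measures with the same masses, on the same points, using $\cO(m)$ bits. This changes every value by at most $\epsilon$. These approximations, and one of $\rho(P)$, depend only on $m$ and can be wired into a circuit. The model then has size $\mathrm{poly}(m)$.

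An $\epsilon$-approximation of $J^\star$ decides the formula. If a solution exists, an $\epsilon$-optimal policy produces one with probability at least $1-3\epsilon/\Gamma>1/2$, and randomness can be removed from circuits at polynomial cost. In either case, an algorithm with exponent $C_0$ gives circuits of size $\mathrm{poly}(m)\,2^{\cO(C_0m/(gk))}$, with a universal constant in the exponent. Hence $C_0\ge c_0gk$ for a universal $c_0>0$.
\end{proof}

\paragraph{Discussion}
The model of Section~\ref{sec:memory} also determines the scope of the $S$-dimensional representation that \cite{ZCH} writes for a general utility $U$. Suppose that the expected utility of continuing with $\pi$ after history $f$ always equals $\ip{\sigma_f}{\beta^\pi}$, with both vectors in $\R^S$. Then the matrix of these values has rank at most $S$. In our model, after the rows are rescaled, differences of its columns span the $D$ independent functions $z_j(\theta)$ in \eqref{eq:payoff}. So $(S-3)d\le S$, and taking $S=7$ forces $d=1$. Such a representation therefore exists only for affine and exponential utilities. These include the entropic risk, for which \cite{ZCH} states its regret bound.

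The Lipschitz assumption cannot be dropped from the impossibility result for coherent risk measures. The entropic value-at-risk \cite{AJ} is coherent but not Lipschitz. It is a supremum over $\gamma<0$ of entropic risks minus constants, so it suffices to optimize one entropic risk. For each $\gamma$, the entropic beta vectors have entries in $[e^{-|\gamma|},1]$. Keeping one vector per cell of a logarithmic grid of mesh $|\gamma|\epsilon/H$ loses at most $\epsilon$ and uses at most $(1+H/\epsilon)^S$ nodes.

\section{Conclusion and Future Work}

The order of a risk measure decides whether a POMDP has a belief of bounded dimension, and it determines that dimension up to a constant factor. Under the non-uniform ETH, it also decides whether planning and learning with a fixed number of hidden states take polynomial time. Hindsight observation makes every Lipschitz risk measure learnable from polynomially many episodes, but it does not remove these two barriers.

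Several quantitative questions remain open. We have not determined the constant in $\Theta(Sd)$ for risk measures that are not convex in the law. The time lower bound says nothing for $d\le3$, and the sample bound has not been optimized. It would also be interesting to classify the non-Lipschitz coherent risk measures that share the small belief of the entropic value-at-risk.

\begin{thebibliography}{99}\small
\bibitem{AKLO} A. Afsardeir, A. Kapetanis, V. Laschos and K. Obermayer. Risk-sensitive partially observable Markov decision processes as fully observable multivariate utility optimization problems. arXiv:1808.04478.
\bibitem{AJ} A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. \emph{J. Optim. Theory Appl.} 155, 2012.
\bibitem{Astrom} K. J. \AA str\"om. Optimal control of Markov processes with incomplete state information. \emph{J. Math. Anal. Appl.} 10, 1965.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.
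\bibitem{BR14} N. B\"auerle and U. Rieder. More risk-sensitive Markov decision processes. \emph{Math. Oper. Res.} 39, 2014.
\bibitem{BR17} N. B\"auerle and U. Rieder. Partially observable risk-sensitive Markov decision processes. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{CLZ} A. Cassandra, M. Littman and N. Zhang. Incremental pruning: a simple, fast, exact method for partially observable Markov decision processes. \emph{UAI}, 1997.
\bibitem{CLSW} F. Clarke, Yu. Ledyaev, R. Stern and P. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.
\bibitem{EV26} A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
\bibitem{Fei20} Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. \emph{NeurIPS}, 2020.
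\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{JBE} M. James, J. Baras and R. Elliott. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. \emph{IEEE Trans. Automat. Control} 39, 1994.
\bibitem{KS} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49, 2002.
\bibitem{Lee23} J. Lee, A. Agarwal, C. Dann and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. \emph{ICML}, 2023.
\bibitem{LC} T. Levi-Civita. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. \emph{Rend. Accad. Lincei} 22, 1913.
\bibitem{Machina} M. Machina. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica} 50, 1982.
\bibitem{MGV} A. Marthe, A. Garivier and C. Vernade. Beyond average return in Markov decision processes. \emph{NeurIPS}, 2023.
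\bibitem{PT87} C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12, 1987.
\bibitem{PI26} Y. Pariente and V. Indelman. Accelerated online risk-averse policy evaluation in POMDPs with theoretical guarantees and novel CVaR bounds. arXiv:2602.23073, 2026.
\bibitem{Rowland} M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. Bellemare and W. Dabney. Statistics and samples in distributional reinforcement learning. \emph{ICML}, 2019.
\bibitem{Schaefer} T. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\bibitem{SS73} R. Smallwood and E. Sondik. The optimal control of partially observable Markov processes over a finite horizon. \emph{Oper. Res.} 21, 1973.
\bibitem{ZCH} T. Zhang, Y. Chen and L. Huang. Provably efficient partially observable risk-sensitive reinforcement learning with hindsight observation. arXiv:2402.18149, 2024.
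\bibitem{Ziebart} B. Ziebart, J. A. Bagnell and A. Dey. Modeling interaction via the principle of maximum causal entropy. \emph{ICML}, 2010.
\end{thebibliography}

\appendix

\section{The Structure of Risk Measures of Finite Order}

This appendix proves Theorem~\ref{thm:class}. It uses only Lemma~\ref{lem:local} and the recurrence \eqref{eq:rec}. We begin with a local form of Levi-Civita's theorem \cite{LC}, and include a proof for completeness.

\begin{lemma}\label{lem:LC}
A continuous function $u$ on $[0,1]$ has rank at most $k$ if and only if it is an exponential polynomial of order at most $k$.
\end{lemma}

\begin{proof}
If $u'$ solves an equation of order at most $k$, then so does $x\mapsto u(x+y)-u(x)=\int_0^yu'(x+t)\,dt$ for every $y$. The solution space has dimension at most $k$.

Conversely, fix $\delta\in(0,1)$. The functions $u(\cdot+y)-u$, $0\le y\le\delta$, span a space $V$ of continuous functions on $(0,1-\delta)$ with $\dim V\le k$. For $j\ge1$, the $j$-th forward difference quotients of $u$ with small step lie in $V$. They converge to $u^{(j)}$ in the sense of distributions. A finite-dimensional space is closed, so $u',\dots,u^{(k+1)}\in V$, and these functions are linearly dependent.

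Thus $u$ agrees on $(0,1-\delta)$ with an exponential polynomial of order at most $k$. By analyticity, that function does not depend on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a) and (b)]
We first prove the ``if'' directions. Let $u$ be a local utility at $P$. In case (a), let $v=u_P$. In case (b), let $v\in\mathcal U$ attain the maximum at $P$. In both cases \eqref{eq:local} gives $\ip ve\le\ip ue$ for every measure $e$ of mass zero on the grid. So $u-v$ is constant on the grid, and $\rank(u)\le k$ by Lemma~\ref{lem:LC}.

Now let $d(\rho)\le k$, and let $P$ be any law. By Lemma~\ref{lem:local}(ii), there are laws $P_j\in\Delta_{2^j}$ converging to $P$, with local utilities $u_j$. Normalize $u_j(0)=0$.

In case (a), $u_j$ is the restriction of $u_{P_j}-u_{P_j}(0)$. It converges at dyadic points to $u=u_P-u_P(0)$. In case (b), interpolate the $u_j$ linearly. By Lemma~\ref{lem:local}(i) and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz function $u$.

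In both cases, the minors of size $k+1$ of \eqref{eq:hankel} vanish for $u$ at dyadic points. By continuity they vanish at all admissible points. Lemma~\ref{lem:LC} shows that $u$ is an exponential polynomial of order at most $k$. This proves (a).

In case (b), the convex function $\rho$ on $\Delta_{2^j}$ has a subgradient at the interior point $P_j$. By the argument of the first paragraph, it equals $u_j$ up to a constant. Hence $\rho(Q)\ge\rho(P_j)+\ip{u_j}{Q-P_j}$ on $\Delta_{2^j}$. In the limit,
\[
\rho(Q)\ge\rho(P)+\ip u{Q-P}
\]
for all $Q$ supported on a dyadic grid, and then for all $Q$ by continuity. Add a constant to $u$ so that $\ip uP=\rho(P)$. The functions obtained as $P$ varies form the family $\mathcal U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(c)]
We first show that every local utility is concave. Let $u$ be a local utility at $P$, and let $X\sim P$. Fix an interior grid point $x$, and two events of small probability $t$ on which $X=x-1/n$ and $X=x+1/n$. Let $X'$ be obtained by swapping the values on these two events. Then $X'\sim P$, and $(X+X')/2$ has law $P+te$, where $e=2\delta_x-\delta_{x-1/n}-\delta_{x+1/n}$. Concavity gives $\rho(P+te)\ge\rho(P)$. By \eqref{eq:local}, $\ip ue\ge0$.

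Suppose that the functional is not the mean and that $d=d(\rho)<\infty$. By continuity, it differs from the mean on a finitely supported law with rational values and probabilities. By homogeneity and translation, there is a bounded integer-valued $X$ with $\E X=0$ and $\rho(X)=\alpha\ne0$.

For large even $n$, the law of $1/2+X/n$ lies in $\Delta_n$, and its value differs from that of $\delta_{1/2}$ by $\alpha/n$. Apply Lemma~\ref{lem:local}(iii) to these two laws in the appropriate order. It gives a local utility $u_n$ such that
\[
v_n(i)=n\big[u_n(1/2+i/n)-u_n(1/2)\big],\qquad|i|\le n/2,
\]
satisfies $|\E v_n(X)|\ge|\alpha|/2$. Each $v_n$ is concave and $1$-Lipschitz, vanishes at $0$, and satisfies a recurrence \eqref{eq:rec} with a unit coefficient vector.

Pass to a subsequence along which $v_n$ converges pointwise and the coefficient vectors converge. The limit $v:\mathbb Z\to\R$ is concave and $1$-Lipschitz. It is not linear, because $\E v(X)\ne0$. For some unit vector $c$,
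\[
\sum_{j=1}^{d+1}c_j\big[v(i+j)-v(i)\big]=0\qquad\text{for all }i\in\mathbb Z.
\]
The second difference $w$ of $v$ is nonzero and satisfies the same recurrence. It is summable, because the slopes of $v$ are monotone and bounded. Its Fourier transform is therefore continuous. By the recurrence, the transform vanishes outside the finitely many zeros of a nonzero trigonometric polynomial. So $w=0$, a contradiction.
\end{proof}

\section{Learning with Hindsight Observation}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We follow the scheme of \cite{KS}. LUBI and its analysis use $\mathbb T$ and $\mathbb O$ only through the joint law of $(S_{h+1},O_{h+1})$ given $(S_h,A_h)$. They therefore apply to any such joint kernel.

With hindsight, each visit to $(h,s,a)$ gives one sample from this law. Call $(h,s,a)$ \emph{known} after $N=\tilde\cO(SOH^2/\epsilon^2)$ visits, and estimate its law from the first $N$ samples. Estimate $\mu_1$ from $N$ initial episodes. With probability $1-\delta/2$, all estimates are within $\epsilon/H$ in total variation.

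Let $\widehat\cP$ use these estimates and send the unknown triples to a new absorbing state of zero reward. Its returns are at most $1$, since the estimates are supported on feasible transitions. Under any policy, $\cP$ and $\widehat\cP$ can be coupled to agree up to the first unknown triple, except with probability $2\epsilon$.

Maximizing the probability of meeting an unknown triple in $\widehat\cP$ is a risk-neutral problem with $S+1$ states and returns in $\{0,1\}$. Solve it to within $\epsilon$ by LUBI with $d=1$. If the policy found has probability at least $3\epsilon$, play it for one episode and repeat. In $\cP$ it meets an unknown triple with probability at least $\epsilon$. There are at most $HSAN$ such meetings in total. So with probability $1-\delta/2$ the loop ends after
\[
\cO\big((HSAN+\ln(1/\delta))/\epsilon\big)=\tilde\cO(H^3S^2AO/\epsilon^3)
\]
episodes.

At that point every policy meets an unknown triple in $\widehat\cP$ with probability at most $4\epsilon$. Its return laws in the two models are therefore within $6\epsilon$ in total variation. Any $\cO(\epsilon)$-optimal policy for $\rho$ in $\widehat\cP$ is thus $\cO(\epsilon)$-optimal in $\cP$. Rescaling $\epsilon$ gives the sample bound.

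If $d<\infty$, LUBI finds such a policy in polynomial time for fixed $S$. Conversely, a polynomial-time learner whose output can be executed in polynomial time can be run on a simulation of an explicitly given model. For $d=\infty$ this contradicts Theorem~\ref{thm:time}(b), whose proof allows randomized algorithms.
\end{proof}

\end{document}
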